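\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\II}{\mathbf{1}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\title{Expansion and the Liouville Property\\ by Multi-step Ricci Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Paulin's bounds for Markov chains involve the constant $M=\sup_k(1-\kappa_k)$, where $\kappa_k$ is the coarse Ricci curvature of $k$ steps. Non-negative curvature is the case $M=1$. We ask how small $M$ can be on an expander. We prove that a graph with $n$ vertices, maximal degree $\Delta$ and conductance $\Phi$ has $M\ge \Phi\log\log n/(7\log 2\Delta)$, and that this is sharp in all three parameters, up to a universal factor. Thus the least value of $M$ on bounded degree expanders has order $\log\log n$, and bounded $M$ is compatible with conductance $1/\log\log n$. On infinite graphs of bounded degree, $1-\kappa_k=o(\log k)$ implies the Liouville property, while $1-\kappa_k=O(\log k)$ does not. Finally, the least distortion of a metric in which a bounded degree expander is positively curved is $(\log\log n)^{1+o(1)}$.
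\end{abstract}

\noindent\emph{AMS subject classifications:} 60J10, 05C81, 05C48.\\
\emph{Keywords:} Ricci curvature, Markov chain, expander, Liouville property, lamplighter graph.

\section{Introduction}
The multi-step coarse Ricci curvature of a Markov kernel $P$ on a metric space $(\Omega,d)$ is the sequence
\[\kappa_k(x,y)=1-\frac{W_1(P^k_x,P^k_y)}{d(x,y)},\qquad \kappa_k=\inf_{x\ne y}\kappa_k(x,y),\]
where $P^k_x$ is the law of the chain after $k$ steps from $x$, and $W_1$ is the Wasserstein distance. It was introduced by Paulin \cite{Pau}, and $\kappa_1$ is the curvature of Ollivier \cite{Oll09}. Paulin's concentration inequalities tolerate negative curvature, and account for it through the constants
\[M=\sup_{k\ge0}(1-\kappa_k),\qquad \kappa_\Sigma^c=\sum_{k\ge0}(1-\kappa_k).\]
We have $M=1$ exactly when $\kappa_1\ge0$. Unlike this condition, boundedness of $M$ survives a bi-Lipschitz change of the metric.

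For lazy random walks on graphs of bounded degree, the case $M=1$ is by now well understood. Such graphs have the Liouville property \cite{JMR}. They cannot be expanders, by Salez's solution \cite{Sal} of a problem of Milman and Naor \cite[Problem T]{Oll10}, made quantitative in \cite{MS}. They even have polynomial growth \cite{BHM,BCH,DLZ}, so their conductance is at most a negative power of the number $n$ of vertices. These results rest on the one-step inequality, which for instance makes the distance between two coupled walks a supermartingale. A bound on $M$ only provides a separate coupling for each $k$. So how negative does the multi-step curvature of an expander have to become? The results above give $M>1$, and the diameter gives $M=O(\log n)$.

We show that the least possible order of $M$ is $\log\log n$, and that of $\kappa_\Sigma^c$ is $\log n\log\log n$. Both are attained by explicit Cayley graphs. More generally, every graph of maximal degree $\Delta$ and conductance $\Phi$ satisfies
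\[M\ge\frac{\Phi\,\log\log n}{7\log(2\Delta)},\]
and we construct graphs attaining this bound, up to a universal factor, throughout the range in which it is non-trivial. In particular, replacing $M=1$ by $M\le C$ raises the best possible conductance at bounded degree from a negative power of $n$ to $1/\log\log n$.

The same methods settle two related questions. The first is the growth rate of $1-\kappa_k$ at which the Liouville property can fail, which turns out to be $\log k$. The second arises from the common practice of adapting the metric in path coupling. We show that some bounded degree expanders are positively curved in a metric of distortion $(\log\log n)^{1+o(1)}$, and that distortion $o(\log\log n)$ never suffices.

The paper is organised as follows. Section \ref{SecPre} fixes the notation. Section \ref{SecRes} states the results, together with two tools for bounding curvature. In Section \ref{SecApp} we apply these tools to abelian covers of expanders and to twisted lamplighter graphs, which gives all the examples. Section \ref{SecProofs} contains the remaining proofs.

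We close with some remarks on earlier work. Brena and Bru\`e \cite{BB} study $\kappa_k$ on groups of polynomial growth. Proposition \ref{abelian} is a quantitative relative of their lower bound for virtually abelian groups. Transport costs between translates of random walk distributions on groups are also considered in \cite{Gou,TP}. The latter recalls that bounded costs exclude non-constant harmonic functions whose gradient vanishes at infinity. We know of no earlier bound relating $M$ to the expansion of finite graphs when $M>1$.

Several of our ingredients are borrowed. The passage from total variation to conductance follows M\"unch and Salez \cite{MS}, and the passage from spectral gap to conductance is Ledoux's argument \cite{Led}. The graphs of Section \ref{SecCovers} are replacement and semidirect products, whose expansion is well known \cite{RVW,ALW}. Placing interacting operations far apart on a lamplighter graph is a device of Brieussel and Zheng \cite{BZ}. Proposition \ref{local} is related to the absence of sublinear harmonic functions on the lamplighter group \cite{BDKY}. The idea of building a metric from a coupling appears in \cite{BDK}.

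\section{Preliminaries}\label{SecPre}
Throughout, $G=(\Omega,E)$ is a connected simple graph with maximal degree $2\le\Delta<\infty$ and graph distance $d$. If it is finite, then $n=|\Omega|$. The \emph{lazy random walk} $(X_t)$ has kernel $P(x,x)=1/2$ and $P(x,y)=1/(2\deg x)$ for $y\sim x$. The letters $c,C$ denote positive universal constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. We write $\log^{(i)}$ for the $i$ times iterated natural logarithm.

\subsection{Ricci curvature}
The distance $W_1(\mu,\nu)$ is the least value of $\E\, d(X,Y)$ over couplings of $\mu$ and $\nu$. The quantities $\kappa_k$, $M$ and $\kappa_\Sigma^c$ refer to the lazy walk and the graph distance. Since $\kappa_0=0$, we have $M\ge1$. We recall from \cite[Sections 3.1 and 3.4]{Pau} that
\begin{equation}\label{paulin}
1-\kappa_k=\sup_{x\sim y}W_1(P^k_x,P^k_y),\qquad \kappa_\Sigma^c\le \frac{KM}{\kappa_K}\quad\text{whenever }\kappa_K>0 .
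\end{equation}
For another metric $\rho$ on $\Omega$, we write $W_1^\rho$ for its Wasserstein distance, and $\kappa^\rho$ for the one-step curvature of $P$ on $(\Omega,\rho)$. A coupling $(X_t,Y_t)$ of two walks is \emph{co-adapted} if both are Markov chains with kernel $P$ with respect to a common filtration $(\mathcal F_t)$.

\subsection{Conductance, spectral gap and mixing time}
For finite $G$, let $\pi$ be the stationary distribution, $\gamma$ the spectral gap of $P$, and $Q(x,y)=\pi(x)P(x,y)$. The \emph{conductance} is
\[\Phi=\min\{Q(B,B^c)/\pi(B):\ 0<\pi(B)\le1/2\},\]
and it satisfies $\gamma/2\le\Phi\le1/2$. A family of \emph{expanders} is a sequence of graphs with $n\to\infty$ and $\gamma$ bounded away from zero. The \emph{mixing time} of a chain is the first time at which it is within total variation distance $1/4$ of equilibrium from every starting point.

We use two standard facts (see \cite{HLW,AF}). For every even $m\ge4$ there is a $3$-regular graph on $m$ vertices with $\gamma\ge c$. A lazy symmetric chain on $m$ states satisfies $|P^t(x,y)-1/m|\le(1-\gamma)^t$, its mixing time and diameter are at most $C\gamma^{-1}\log m$, and its expected hitting times are at most $Cm/\gamma$.

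An infinite graph has the \emph{Liouville property} if every bounded function $h$ with $Ph=h$ is constant.

\section{Results}\label{SecRes}
Section \ref{SecTV} gives an inequality between total variation and multi-step curvature. Sections \ref{SecCond}--\ref{SecMetric} draw its consequences and state their sharpness. Section \ref{SecTools} provides the tools for the examples.

\subsection{Total variation bound}\label{SecTV}
\begin{thm}[Relation of total variation and multi-step curvature]\label{tv}
For all vertices $x,y$ and every integer $N\ge2$,
\[\dtv(P^{2N}_x,P^{2N}_y)\le\frac{4\log(2\Delta)}{\log N}\cdot\frac1N\sum_{k=0}^{N-1}W_1(P^k_x,P^k_y)+N^{-1/4}.\]
\end{thm}
\begin{remark}
The proof, given in Section \ref{SecProofTV}, does not use reversibility. It applies to any kernel with $P(x,y)\ge 1/(2\Delta)$ whenever $d(x,y)\le1$.
\end{remark}

\subsection{Conductance bounds}\label{SecCond}
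\begin{thm}[Relation of conductance and multi-step curvature]\label{lower}
Every finite graph satisfies
\begin{equation}\label{main}
M\ge\frac{\Phi\,\log\log n}{7\log(2\Delta)}.
\end{equation}
Moreover, for every integer $N$ with $(2/\Phi)^4\le N\le\log n/(5\log\Delta)$,
\begin{equation}\label{average}
\frac1{N|E|}\sum_{k=0}^{N-1}\sum_{\{x,y\}\in E}(1-\kappa_k(x,y))\ge\frac{\Phi\log N}{8\log(2\Delta)}.
\end{equation}
\end{thm}
This is also proved in Section \ref{SecProofTV}. The next theorem, proved in Section \ref{SecCycle}, shows that \eqref{main} cannot be improved.

\begin{thm}[Sharpness of the conductance bound]\label{sharp}
For all integers $\ell,L\ge1$ and every even $m\ge8^{\ell L}$, there is a regular graph of degree $\Delta=2\cdot8^\ell$ with
\[\log n\asymp m,\qquad \Phi\asymp\frac1L,\qquad M\le C\,\frac{\Phi\,\log\log n}{\log(2\Delta)}.\]
\end{thm}
\begin{remark}
Taking $\ell=1$ and $m=8^L$ gives $16$-regular graphs with $M\le C$ and $\Phi\asymp1/\log\log n$. By \eqref{edgeTV} below, these graphs also show that the rate $1/\log N$ in Theorem \ref{tv} is optimal for bounded $M$. For $M=1$ the rate is $N^{-1/2}$ \cite{MS}.

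Taking $L=1$ and $m=8^{b\ell}$ gives expanders of degree $\Delta\asymp(\log n)^{1/b}$ with $M\le Cb$. Expanders with $M=1$ must have degree at least $(\log n)^{1-o(1)}$ \cite{MS}.
\end{remark}

\begin{corollary}[Multi-step curvature of expanders]\label{expanders}
Along any family of bounded degree expanders, the ratios
\[\frac{M}{\log\log n}\qquad\text{and}\qquad\frac{\kappa_\Sigma^c}{\log n\,\log\log n}\]
are bounded away from zero. There is an explicit family of $6$-regular Cayley expanders along which both are bounded.
\end{corollary}
\begin{proof}
The first claim follows from \eqref{main}, and from \eqref{average} with the largest admissible $N$. Proposition \ref{cayley} gives Cayley expanders with $M\le C\log\log n$. For these, $1-\kappa_K\le n\max_{x,y}\dtv(P^K_x,P^K_y)\le1/2$ for some $K\le C\log n$, so \eqref{paulin} bounds $\kappa_\Sigma^c$.
\end{proof}

\subsection{The Liouville property}
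\begin{thm}[Threshold for the Liouville property]\label{liouville}
An infinite graph of bounded degree has the Liouville property if $1-\kappa_k(x,y)=o(\log k)$ for each edge $\{x,y\}$. On the other hand, there is a $4$-regular graph without the Liouville property such that $1-\kappa_k\le C\log k$ for all $k\ge2$.
\end{thm}
\begin{proof}
If $h:\Omega\to[0,1]$ satisfies $Ph=h$, then $|h(x)-h(y)|\le\dtv(P^{2N}_x,P^{2N}_y)$. For $x\sim y$ this tends to zero by Theorem \ref{tv}. The example is constructed in Section \ref{SecLine}.
\end{proof}

\subsection{Changing the metric}\label{SecMetric}
\begin{thm}[Positively curved metrics on expanders]\label{metric}
If a finite graph has a metric $\rho$ with $d\le\rho\le Dd$ and $\kappa^\rho\ge0$, then
\[D\ge\frac{\Phi\,\log\log n}{7\log(2\Delta)}.\]
Conversely, there is a family of $6$-regular expanders with metrics $\rho$ such that
\[d\le\rho\le C\,(\log\log n)(\log^{(4)}n)\,d,\qquad \kappa^\rho\ge\frac{c}{\log n\,\log^{(3)}n}.\]
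\end{thm}
\begin{proof}
If $\kappa^\rho\ge0$, then $W_1(P^k_x,P^k_y)\le W_1^\rho(P^k_x,P^k_y)\le\rho(x,y)\le Dd(x,y)$ for all $k$. Hence $M\le D$, and \eqref{main} applies. The example is constructed in Section \ref{SecTower}.
\end{proof}
\begin{remark}
The two bounds on the distortion differ by the factor $\log^{(4)}n$, and we do not know whether it can be removed. The curvature in the example is close to the largest possible, since the $L^1$ Bonnet--Myers theorem \cite[Proposition 23]{Oll09} gives $\kappa^\rho\le 2D/\diam(G)\le CD/\log n$.
\end{remark}

\subsection{Bounding the curvature}\label{SecTools}
Suppose that an abelian group $V$ acts on a finite graph by automorphisms, written $z\mapsto z+v$. The orbit of $X_t$ is then a Markov chain, which we call the \emph{quotient chain}. The following proposition says that two walks need only drift apart until this chain has mixed.

\begin{proposition}[Graphs with abelian symmetry]\label{abelian}
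Let $T\ge1$ be an integer that is at least the mixing time of the quotient chain. Suppose that $\E_z\, d(z,X_s)\le R$ for all $z$ and all $s\le T$. Then
\[W_1(P^t_x,P^t_y)\le d(x,y)+12R\qquad\text{for all }x,y,t.\]
In particular, $M\le1+12T$.
\end{proposition}
\begin{proof}
From any vertices $z,z'$, two trajectories of length $T$ can be coupled so that they end in the same orbit with probability at least $1/2$. The sum of their displacements exceeds $4R$ with probability less than $1/2$. Hence $d(z,z'+v)\le4R$ for some $v\in V$. Since $V$ is abelian, for every $u\in V$ we get
\begin{equation}\label{translate}
d(z,z+u)\le 8R+d(z'+v,z'+v+u)=8R+d(z',z'+u).
\end{equation}
Now start from $x,y$, and repeat this coupling in blocks of length $T$ until the first block $\nu$ that ends with $Y_{\nu T}=X_{\nu T}+u$ for some $u$. From then on, set $Y_s=X_s+u$. The event $\{\nu\ge i\}$ is determined before block $i$, so
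\[\E\, d(X_{t\wedge\nu T},Y_{t\wedge\nu T})\le d(x,y)+2R\sum_{i\ge1}\PP(\nu\ge i)\le d(x,y)+4R.\]
By \eqref{translate}, the distance never exceeds its value at time $\nu T$ by more than $8R$ afterwards. The last claim follows by taking $R=T$.
\end{proof}

\begin{proposition}[Metrics from couplings]\label{frommetric}
Let $G$ be finite and $\lambda\ge1$. Suppose that from the endpoints of every edge there is a co-adapted coupling with $\E\sup_t\lambda^td(X_t,Y_t)\le D$. Then there is a metric $\rho$ with $d\le\rho\le Dd$ and $\kappa^\rho\ge1-1/\lambda$.
\end{proposition}
\begin{proof}
Let $\rho_0=d$ and $\rho_{i+1}(x,y)=\max\{d(x,y),\lambda W_1^{\rho_i}(P_x,P_y)\}$. This is an increasing sequence of metrics. A co-adapted coupling satisfies $W_1^{\rho_i}(P_{X_s},P_{Y_s})\le\E(\rho_i(X_{s+1},Y_{s+1})\mid\mathcal F_s)$, so induction on $i$ gives
\[\lambda^s\rho_i(X_s,Y_s)\le\E\Big(\sup_t\lambda^td(X_t,Y_t)\,\Big|\,\mathcal F_s\Big)\qquad\text{for all }s.\]
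Thus $\rho_i\le D$ on edges, and $\rho_i\le Dd$ by the triangle inequality. The limit $\rho$ is a metric satisfying $\lambda W_1^\rho(P_x,P_y)\le\rho(x,y)$.
\end{proof}

\section{Applications}\label{SecApp}
In Section \ref{SecCovers} we consider expanders that are exponentially larger than their quotient by an abelian group. In Section \ref{SecLamp} we use lamplighter graphs to trade conductance for curvature, and to obtain the example for Theorem \ref{liouville}.

\subsection{Abelian covers of expanders}\label{SecCovers}
Let $H$ be a $\Delta$-regular graph on $m\ge6$ vertices, and let $V=\FF_2^{\lfloor m/6\rfloor}$. Choose non-zero vectors $(a_h)_{h\in H}$ in $V$ so that every non-zero linear form equals $1$ on at least $m/4$ of them. Such a choice exists: for independent uniform non-zero vectors, Hoeffding's inequality bounds the probability of failure by $2^{m/6}e^{-m/8}<1$.

Let $H^+$ be the $(\Delta+1)$-regular graph on $H\times V$ with edges
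\[(h,v)\sim(h',v)\ \text{ for }h\sim h',\qquad (h,v)\sim(h,v+a_h).\]
With probability $\Delta/(\Delta+1)$, its lazy walk makes a \emph{base step}, which is a step of the lazy walk $P_H$ on $H$. Otherwise it makes a \emph{fibre step}, adding $a_h$ times a fair bit to $v$. Note that $\log|H^+|\asymp m$.

\subsubsection{Spectral gap and multi-step curvature}
\begin{proposition}[Curvature of abelian covers]\label{cover}
We have
\[\gamma(H^+)\ge\frac{\gamma(H)}{9(\Delta+1)},\qquad M(H^+)\le\frac{C\log m}{\gamma(H)}.\]
\end{proposition}
\begin{proof}
Let $B\subset H$ have density at least $1/4$. Write a function on $H$ as $f=\bar f+f_0$, where $\bar f$ is its mean. In the $L^2$ norm of the uniform distribution, $|\bar f|/2\le\|\bar f\II_B\|\le\|f\II_B\|+\|f_0\|$. Therefore
\begin{equation}\label{potential}
\|f\|^2\le9\big(\|f_0\|^2+\|f\II_B\|^2\big)\le\frac9{\gamma(H)}\big\langle f,(I-P_H+\II_B)f\big\rangle.
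\end{equation}
For a character $\chi$ of $V$, the operator $I-P$ acts on functions of the form $f(h)\chi(v)$ as
\[\frac{\Delta}{\Delta+1}(I-P_H)+\frac1{\Delta+1}\II_B,\qquad B=\{h:\chi(a_h)=-1\}.\]
If $\chi$ is non-trivial, then \eqref{potential} applies. If $\chi$ is trivial, we get the quotient chain, whose gap is $\Delta\gamma(H)/(\Delta+1)$. This proves the first bound, and Proposition \ref{abelian} gives the second.
\end{proof}

There is also an algebraic version. Let $p$ be a large prime, and let $r\in[p/4,p/2]$ be a prime not dividing $p-1$. One exists, since this interval contains at least two primes, and at most one of them divides $p-1$. Let $V$ be the dual of the space of homogeneous polynomials of degree $r$ in two variables over $\FF_p$. Let $\mathrm{ev}_u\in V$ denote evaluation at $u\in\FF_p^2$. The group $\mathrm{SL}_2(\FF_p)$ acts on $V$, with $h\cdot\mathrm{ev}_u=\mathrm{ev}_{hu}$. Put $e_1=(1,0)$.

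\begin{proposition}[Cayley expanders]\label{cayley}
The Cayley graph of $V\rtimes\mathrm{SL}_2(\FF_p)$ with respect to $\mathrm{ev}_{e_1}$, $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$, $\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$ and their inverses has $\gamma\ge c$ and $M\le C\log\log n$.
\end{proposition}
\begin{proof}
By Selberg's theorem, the Cayley graph $H$ of $\mathrm{SL}_2(\FF_p)$ for the two matrices and their inverses has $\gamma(H)\ge c$ (see \cite{HLW}). Characters of $V$ correspond to homogeneous polynomials $F$ of degree $r$. On the corresponding functions, $I-P$ acts as
\[\tfrac23(I-P_H)+\tfrac16\big(1-\cos(2\pi F(he_1)/p)\big).\]
A non-zero $F$ vanishes on at most $r$ of the $p+1$ lines through the origin. On every other line it takes each non-zero value once, because $r$ is coprime to $p-1$. For uniform $h$, the vector $he_1$ is uniform on $\FF_p^2\setminus\{0\}$. So the cosine is non-positive for at least a quarter of the elements $h$, and \eqref{potential} gives $\gamma\ge c$. Finally, Proposition \ref{abelian} gives $M\le C\log p$, while $\log n\asymp p\log p$.
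\end{proof}

\subsubsection{Positive curvature in a distorted metric}\label{SecTower}
Let $\tau\ge2$. We say that a graph \emph{couples in time $\tau$} if from the endpoints of every edge there is a co-adapted coupling in which the walks agree from a stopping time $T$ onwards, and $\E e^{T/\tau}\le2$.

\begin{lemma}\label{lift}
Let $H$ be as above, with degree at most $5$ and $\gamma(H)\ge\gamma_0$. If $H$ couples in time $\tau$, then $H^+$ couples in time $\tau^+=C(\tau+m\log\tau)$, by couplings satisfying
\[\E\sup_t e^{t/(2\tau^+)}d(X_t,Y_t)\le C(\tau+\log m).\]
Here and in the proof, $C$ may depend on $\gamma_0$.
\end{lemma}
\begin{proof}
The two walks always make the same type of step. In the first phase, base steps follow the coupling on $H$, and fibre steps use equal bits. This phase ends at the time $T_1$ when the $H$-coordinates meet. The gaps between base steps are independent geometric variables of bounded mean, independent of the coupling on $H$. Hence $\E e^{T_1/(C\tau)}\le2$.

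At time $T_1$, the $V$-coordinates differ by $\sum_{h\in B}a_h$, where $B$ is a subset of the two trajectories in $H$. These trajectories join to a path of length at most $2T_1$, so $|B|\le2T_1+1$.

In the second phase, the walks make identical base steps. A fibre step at $h\notin B$ uses equal bits. A fibre step at $h\in B$ uses opposite bits, and $h$ is then removed from $B$. The difference remains $\sum_{h\in B}a_h$, so the walks agree once $B$ is empty. Let $T_2$ be the length of this phase. By the hitting time bound, a given element is removed with conditional probability at least $1/2$ in each period of $Cm$ steps. Thus
\[\PP(T_2>iCm)\le2^{-i}\,\E|B|\le C\tau2^{-i},\]
which gives $\E e^{T_2/(Cm\log\tau)}\le2$. By H\"older's inequality, $\E e^{(T_1+T_2)/\tau^+}\le2$.

In the first phase the distance is at most $2T_1+1$. In the second, we can get from $X_t$ to $Y_t$ by going to the start of the above path, following it while adding $a_h$ for $h\in B$, and returning. So $d(X_t,Y_t)\le4T_1+1+2\diam(H)$ at all times. The last claim now follows from the Cauchy--Schwarz inequality.
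\end{proof}

\begin{proof}[Construction for Theorem \ref{metric}]
Let $H_0$ be a large $3$-regular graph with $\gamma\ge c$. Put $H_{i+1}=H_i^+$ and $m_i=|H_i|$. By Proposition \ref{cover}, the graphs $H_1,H_2,H_3$ have $\gamma\ge c$. The graph $G=H_3$ is $6$-regular, and $m_{3-i}\asymp\log^{(i)}n$ for $i=1,2,3$.

Independent walks on $H_0$ coincide after $C\log m_0$ steps with probability at least $c/m_0$, so $H_0$ couples in time $Cm_0^2$. By Lemma \ref{lift}, the graphs $H_1$, $H_2$ and $H_3$ couple in times
\[Cm_0^2,\qquad Cm_1\log m_0,\qquad Cm_2\log m_1,\]
respectively. The last application of the lemma also verifies the hypothesis of Proposition \ref{frommetric} for $G$, with $D=Cm_1\log m_0$ and $\log\lambda=c/(m_2\log m_1)$.
\end{proof}

\subsection{Twisted lamplighter graphs}\label{SecLamp}
Let $Z$ be either $\ZZ$ or a cycle. For each $e\in Z$, a lamp $e$ sits between the positions $e$ and $e+1$, and takes values in an alphabet of size $q$. On $\ZZ$ we use the alphabet $\{0,1\}$ and configurations with finitely many ones.

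Let $S$ be a finite set. For every lamp $e$ and configuration $\eta$, let $\theta_{e,\eta}$ be a permutation of $S$ that does not depend on $\eta_e$. The \emph{twisted lamplighter graph} has vertices $(j,\eta,\omega)$, with $j\in Z$ and $\omega\in S$, and edges
\[(e,\eta,\omega)\sim(e+1,\eta',\theta_{e,\eta}\,\omega)\qquad\text{whenever }\eta'=\eta\text{ outside }\{e\}.\]
It is $2q$-regular. Under the lazy walk, the position $J_t$ performs a lazy simple random walk, which we always lift to $\ZZ$. Each lamp is resampled uniformly when it is crossed. We call $w_t=\max_{s\le t}J_s-\min_{s\le t}J_s$ the \emph{width}. By Doob's inequality, $\E w_t\le C\sqrt t$.

\subsubsection{A local coupling}
Call a vertex $(j,\eta,\omega)$ \emph{$r$-flat} if the lamps in $I=\{j-r,\dots,j+r\}$ are distinct, and $\theta_{e,\zeta}=\theta_{e,\eta}$ for all $e\in I$ and all $\zeta$ that agree with $\eta$ outside $I$. As long as a path from such a vertex crosses only lamps in $I$, its $S$-coordinate is a function of its position. By walking to the minimum, then to the maximum, and then to the final position, we see that
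\begin{equation}\label{flatdist}
d(X_0,X_t)\le3w_t\qquad\text{if $X_0$ is $r$-flat and }w_t\le r.
\end{equation}
The following proposition is proved in Section \ref{SecProofLocal}.

\begin{proposition}[Coupling near a flat vertex]\label{local}
Let $x$ be an $r$-flat vertex at position $j$, and let $y$ be a neighbour at position $j+1$. Let $K\ge1$, and suppose that $\E_z\, d(z,X_s)\le K\sqrt s$ for all vertices $z$ and all $s\le r^2$. Then for $1\le t\le r^2$ there is a coupling $(X,Y)$ of $P^t_x$ and $P^t_y$ with
\[\PP(X\ne Y)\le C/\sqrt t,\qquad \E\, d(X,Y)\le CK.\]
\end{proposition}
For later times, we take this coupling at time $r^2$ and use
\begin{equation}\label{later}
W_1(P^t_x,P^t_y)\le\E\Big(\II[X\ne Y]\,W_1\big(P^{t-r^2}_X,P^{t-r^2}_Y\big)\Big).
\end{equation}
Thus an additive error, such as the one in Proposition \ref{abelian}, is multiplied by $C/r$.

\subsubsection{Lamplighters on a cycle}\label{SecCycle}
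\begin{proof}[Proof of Theorem \ref{sharp}]
Let $H$ be a $3$-regular graph on $m$ vertices with $\gamma(H)\ge c$, and let $S=H^+=H\times V$. Its lazy walk $P_S$ has second eigenvalue $\lambda\le1-c$. By K\"onig's theorem, the adjacency matrix of $H$ is a sum of three permutation matrices. So $P_S$ is the average of eight permutations of $S$ commuting with the action of $V$: the lifts of these three, the map $(h,v)\mapsto(h,v+a_h)$, and four identities.

Take $Z=\ZZ/8L\ZZ$ and the alphabet $\{1,\dots,8\}^\ell$, so that $q=8^\ell$. The lamps in $A=\{3L+1,\dots,4L\}$ spell a word of length $\ell L$ in the eight permutations. Let $\theta_{0,\eta}$ be their composition, and let $\theta_{e,\eta}$ be the identity for $e\ne0$. Call the resulting graph $G$.

All vertices of $G$ are $L$-flat, because $A$ is at distance more than $2L$ from lamp $0$. The group $V$ acts on $G$ by automorphisms. Since $q^L\le m$, the number of vertices $n=8Lq^{8L}m|V|$ satisfies $\log n\asymp m$ and $\log\log n\asymp\log m$.

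\emph{Step 1: displacement.} We claim that for all $z$ and $t$,
\begin{equation}\label{displacement}
\E_z\, d(z,X_t)\le C(\sqrt t+t/L).
\end{equation}
This is trivial for $L=1$. Otherwise, first let $t\le L^2/4$. Cut the trajectory each time the width of the current piece reaches $L$. By Kolmogorov's inequality, a piece is completed within $t$ steps with probability at most $2t/L^2\le1/2$. So the expected number of completed pieces is at most $4t/L^2$. Applying \eqref{flatdist} to each piece gives $\E_z\, d(z,X_t)\le12t/L+3\E w_t\le C\sqrt t$. Larger $t$ follow by the triangle inequality and the Markov property.

\emph{Step 2: spectral gap and mixing of the quotient.} Given the path $J$, the pair $(\eta,\omega)$ evolves by a product of doubly stochastic matrices. Each of them is a contraction on mean zero functions, in the $L^2$ norm of the uniform distribution.

Call a block of $T_0=24L^2$ steps \emph{good} if during it $J$ advances by at least $24L$, and never falls $L$ or more below its running maximum in the block. Disjoint blocks are good independently, with probability at least $c$. Indeed, the probability is positive for each $L$, and stays bounded away from zero as $L\to\infty$ by Donsker's theorem.

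After a shift by a multiple of $8L$, a good block contains a segment leading from position $L$ to the first visit to $14L$. This segment crosses every lamp of the cycle, and the following happens in order.
\begin{enumerate}
\item The lamps in $A$ receive uniform values $\zeta$.
\item Lamp $0$ is crossed an odd number of times, in alternating directions, while the lamps in $A$ are untouched. So $\omega$ becomes $\theta_{0,\zeta}\,\omega$.
\item The lamps in $A$ are resampled, with no further crossing of lamp $0$.
\end{enumerate}
The matrix of this segment therefore resamples all lamps and, independently, moves $\omega$ by $P_S^{\ell L}$. It follows that the matrix of a good block has norm at most $\lambda^{\ell L}$ on mean zero functions.

If $f(j,\cdot)$ has mean zero for every $j$, then conditioning on $J$ gives
\[\max_j\|P^{T_0}f(j,\cdot)\|\le\big(1-c(1-\lambda)\big)\max_j\|f(j,\cdot)\|.\]
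Such functions form an invariant subspace. Its orthogonal complement consists of the functions of the position, on which $P$ acts as the lazy walk on the cycle. Hence $\gamma(G)\ge c/L^2$, and in particular $G$ is connected.

The quotient chain records $(j,\eta,h)$, and $(\eta,h)$ takes $q^{8L}m\le m^9$ values. Given a path $J$ with $g$ good blocks, the law of $(\eta,h)$ is thus within $m^{9/2}\lambda^{g\ell L}$ of uniform in total variation. Let $b=\log m/(\ell L)$, and note that $b\ge2$. Among $Cb$ blocks, with probability at least $0.99$ there are enough good ones to make this bound less than $0.01$. The position is within $0.01$ of uniform after $CL^2$ steps. So the quotient chain has mixing time at most $CbL^2$.

\emph{Step 3: curvature.} By \eqref{displacement} and Proposition \ref{abelian},
\[W_1(P^t_z,P^t_{z'})\le d(z,z')+CbL\qquad\text{for all }z,z',t.\]
Let $x\sim y$. Proposition \ref{local} applies with $r=L$ and $K=C$, so $W_1(P^t_x,P^t_y)\le C$ for $t\le L^2$. For $t>L^2$, inequality \eqref{later} gives the bound $C+(C/L)\,CbL$. Therefore
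\[M\le Cb\le\frac{C\log\log n}{L\log(2\Delta)}.\]

\emph{Step 4: conductance.} Cutting the cycle in half shows that $\Phi\le C/L$. Conversely, let $\pi(B)\le1/2$ and $t=L^2$. By Step 2 and reversibility,
\[c\,\pi(B)\le\langle\II_B,(I-P^t)\II_B\rangle_\pi=\sum_{s=0}^{t-1}\ \sum_{x\in B,\,y\notin B}Q(x,y)\big(P^s_x(B)-P^s_y(B)\big).\]
By Proposition \ref{local}, the right hand side is at most $Q(B,B^c)\sum_{s<t}C/\sqrt{s+1}\le CL\,Q(B,B^c)$. Hence $\Phi\ge c/L$, which completes the proof.
\end{proof}

\subsubsection{Lamplighters on the line}\label{SecLine}
Let $G_0$ be the usual lamplighter graph, for which $Z=\ZZ$ and $S$ is a single point. Its vertices are $r$-flat for every $r$. By \eqref{flatdist} and Proposition \ref{local}, we have $M(G_0)\le C$. Our example is a double cover of $G_0$.

\begin{proof}[Construction for Theorem \ref{liouville}]
Let $S=\{0,1\}$, and define
\[\Lambda(e,\eta)=\max\big(\{2|e|+2^{20}\}\cup\{|e'|:\eta_{e'}=1\}\big),\qquad i(e,\eta)=\lfloor\log_2\Lambda(e,\eta)\rfloor.\]
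Let $F(e,i)=\{e':3i<|e'-e|\le5i\}$, which consists of one block of $2i$ lamps on each side of $e$. Let $\theta_{e,\eta}$ exchange the two points of $S$ if all lamps in $F(e,i(e,\eta))$ equal $1$, and let it be the identity otherwise. This does not depend on $\eta_e$, so it defines a $4$-regular graph $G$. Changing the $S$-coordinate is an automorphism $z\mapsto\bar z$. For $z=(j,\eta,\omega)$, write $\Lambda_z=\Lambda(j,\eta)$ and $i_z=i(j,\eta)\ge20$.

\emph{Step 1: every vertex $z$ is $i_z$-flat, and $d(z,\bar z)\le Ci_z$.} Let $I=\{e:|e-j|\le100i_z\}$. Since $100i_z\le\Lambda_z/10$ and $|j|\le\Lambda_z/2$, every $e\in I$ satisfies
\[|e|\le0.6\Lambda_z,\qquad 0.8\Lambda_z\le\Lambda(e,\eta)\le1.2\Lambda_z.\]
So for $e\in I$, the value $i(e,\eta)$ is unaffected by changing lamps in $I$, and it differs from $i_z$ by at most one. As $3(i_z-1)>2i_z$, the vertex $z$ is $i_z$-flat.

On $I$, the function $i(\cdot,\eta)$ takes at most two values and is monotone in $|e|$. It is therefore equal to a constant $i$ on some interval $[e-10i,e+10i]\subset I$. In $Ci_z$ steps we can reach a vertex $z'$ at position $e$, at which all lamps of this interval are $0$.

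From $z'$, light the left block of $F(e,i)$ and then the right block. Next clear the left block and then the right block, and return to position $e$. During this tour the lit lamps of the interval form a subset of $F(e,i)$, so an exchange can only occur at lamp $e$. That lamp is crossed four times, and both blocks are lit at exactly one of these crossings. The tour thus ends at $\bar z'$, and $d(z,\bar z)\le2d(z,z')+Ci\le Ci_z$. In particular, $G$ is connected.

\emph{Step 2: curvature.} Let $d_0$ denote the distance between projections to $G_0$. Lifting a geodesic and using Step 1 gives
\begin{equation}\label{sheets}
d_0(z,z')\le d(z,z')\le d_0(z,z')+Ci_z.
\end{equation}
For a walk from $z$, we get $d(z,X_s)\le Cw_s$, by \eqref{flatdist} if $w_s\le i_z$ and by \eqref{sheets} otherwise. So Proposition \ref{local} applies to every edge $\{x,y\}$, with $x$ its left endpoint, $r=i_x$ and $K=C$. This gives $W_1(P^t_x,P^t_y)\le C$ for $t\le r^2$.

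Now let $t>r^2$. Every vertex $z$ within distance $t$ of $x$ has $\Lambda_z\le\Lambda_x+2t$, and hence $i_z\le C(r+\log t)$. Lifting an optimal coupling from $G_0$ and using \eqref{sheets}, we obtain
\[W_1\big(P^{t-r^2}_X,P^{t-r^2}_Y\big)\le M(G_0)\,d(X,Y)+C(r+\log t).\]
By \eqref{later}, $W_1(P^t_x,P^t_y)\le C+C(r+\log t)/r\le C\log t$.

\emph{Step 3: a bounded harmonic function.} Start at position $0$ with all lamps equal to $0$. Given $J$, the configuration $\eta^t$ at time $t$ consists of independent fair bits on the $w_t$ crossed lamps, and zeros elsewhere. Let $B_t$ be the event that $\eta^t$ has no lit lamp $e'$ with $|e'|\ge t^{0.3}$. Splitting time into periods of length $Ct^{0.6}$ gives $\PP(w_t<4t^{0.3})\le Ce^{-ct^{0.4}}$, and so
\[\PP(B_t)\le Ce^{-ct^{0.4}}+2^{-t^{0.3}}.\]
Outside $B_t$, an exchange in the next step requires that $F(e,i)$ be fully lit for some $i\ge0.3\log_2t-1$, where $e$ is the lamp being crossed. Given $J$, this has probability at most $\sum_i2^{-4i}\le Ct^{-1.2}$.

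By the Borel--Cantelli lemma, the $S$-coordinate is almost surely eventually constant. By irreducibility, this holds from every starting point. Let $h(z)$ be the probability, starting from $z$, that its final value is $0$. Then $Ph=h$ and $h(z)+h(\bar z)=1$, so if $h$ were constant it would equal $1/2$. But $h(X_t)$ converges to $0$ or $1$ by L\'evy's zero-one law. Hence $G$ does not have the Liouville property.
\end{proof}

\section{Proofs of the total variation estimates}\label{SecProofs}
We first prove Theorems \ref{tv} and \ref{lower} by a martingale argument. We then prove Proposition \ref{local} by studying the range of the simple random walk.

\subsection{Total variation and conductance}\label{SecProofTV}
A bounded martingale has small increments at most times. At such times, a bounded solution of the heat equation must be almost constant on a ball of logarithmic radius around the walk. The following proof makes this quantitative.

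\begin{proof}[Proof of Theorem \ref{tv}]
Let $r=\lfloor\log N/(4\log(2\Delta))\rfloor$, so that $r\le(2\Delta)^r\le N^{1/4}$. Fix $B\subset\Omega$, and let $u_k=P^{2N-k}\II_B$ for $0\le k\le2N$. For $k<N$, put
\[v_k(z)=\sum_{z'}P^r(z,z')\big(u_{k+r}(z')-u_k(z)\big)^2.\]
The process $u_k(X_k)$ is a martingale with values in $[0,1]$. Its increments are orthogonal, and their second moments sum to at most $1/4$. So from any starting point,
\begin{equation}\label{energy}
\sum_{k<N}\E\, v_k(X_k)\le\frac r4,\qquad\text{and hence}\qquad\frac1N\sum_{k<N}\E\sqrt{v_k(X_k)}\le\frac12\sqrt{\frac rN}.
\end{equation}
We claim that for all vertices $z,z'$,
\[|u_k(z)-u_k(z')|\le\frac{d(z,z')}{r+1}+(2\Delta)^{r/2}\Big(\sqrt{v_k(z)}+\sqrt{v_k(z')}\Big).\]
If $d(z,z')>r$, then the first term is at least $1$. Otherwise, laziness implies that $P^r(z,z)$ and $P^r(z',z)$ are both at least $(2\Delta)^{-r}$. The claim then follows by comparing each of $u_k(z)$ and $u_k(z')$ with $u_{k+r}(z)$.

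Integrate the claim against an optimal coupling of $P^k_x$ and $P^k_y$. Under this coupling, $u_k(z)-u_k(z')$ has mean $P^{2N}_x(B)-P^{2N}_y(B)$. Averaging over $k<N$ and using \eqref{energy}, we get
\[|P^{2N}_x(B)-P^{2N}_y(B)|\le\frac1{(r+1)N}\sum_{k<N}W_1(P^k_x,P^k_y)+\sqrt{\frac{r(2\Delta)^r}N}.\]
The theorem follows from the choice of $r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
For every $f:\Omega\to\mathbb R$,
\[\Phi\sum_{x,y}\pi(x)\pi(y)|f(x)-f(y)|\le\sum_{x,y}Q(x,y)|f(x)-f(y)|.\]
For indicators this follows from the definition of $\Phi$, and in general by integrating over level sets. Apply it to $f=P^{2N}(\cdot,z)$ and sum over $z$. Since $Q(x,y)=1/(4|E|)$ for $x\sim y$, this gives
\[2\Phi\sum_{x,y}\pi(x)\pi(y)\,\dtv(P^{2N}_x,P^{2N}_y)\le\frac1{|E|}\sum_{\{x,y\}\in E}\dtv(P^{2N}_x,P^{2N}_y).\]
Let $T=\log n/\log\Delta$, and suppose that $3\le N\le T/5$. A ball of radius $4N$ has stationary mass at most $\Delta^{4N+2}/n\le1/2$. If $d(x,y)>4N$, then $P^{2N}_x$ and $P^{2N}_y$ have disjoint supports. Therefore
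\begin{equation}\label{edgeTV}
\Phi\le\frac1{|E|}\sum_{\{x,y\}\in E}\dtv(P^{2N}_x,P^{2N}_y).
\end{equation}
If $N\ge(2/\Phi)^4$, then $N^{-1/4}\le\Phi/2$, so \eqref{edgeTV} and Theorem \ref{tv} give \eqref{average}.

To prove \eqref{main}, first suppose that $T\ge15$, and take $N=\lfloor T/5\rfloor\ge T/7$. The same two inequalities give
\[\Phi\log N\le4M\log(2\Delta)+N^{-1/4}\log N\le6M\log(2\Delta),\]
because $N^{-1/4}\log N\le4/e$. Moreover, $\log\log n\le\log N+\log(7\log\Delta)\le\log N+2\log(2\Delta)$. As $\Phi\le1/2$ and $M\ge1$, this proves \eqref{main}. If $T<15$, then $\log\log n\le\log(15\log\Delta)\le2\log(2\Delta)$, and \eqref{main} is trivial.
\end{proof}

\subsection{The local coupling}\label{SecProofLocal}
For the lazy simple random walk $J$ on $\ZZ$ started at $j$, let
\[\mu^j_t(a,b,k)=\PP_j\Big(\min_{s\le t}J_s=a,\ \max_{s\le t}J_s=b,\ J_t=k\Big).\]

\begin{lemma}\label{range}
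If $a\le j<b$ and $a\le k\le b$, then for every $t\ge0$,
\[|\mu^j_t(a,b,k)-\mu^{j+1}_t(a,b,k)|\le C\max\{t,(b-a)^2\}^{-2}.\]
\end{lemma}
\begin{proof}
For $t\le2$ both terms vanish unless $b-a\le2$, so we may assume that $t\ge3$. Let $\phi_t(\xi)=\cos^{2t}(\xi/2)\II[|\xi|\le\pi]$. This function is four times continuously differentiable. Differentiating it and using $\cos(\xi/2)\le e^{-\xi^2/8}$ on $[-\pi,\pi]$ gives
\begin{equation}\label{phi}
|\phi_t^{(i)}(\xi)|\le Ct^{i/2}e^{-ct\xi^2},\qquad 0\le i\le4.
\end{equation}
For real $x$, put $p_t(x)=\frac1{2\pi}\int\phi_t(\xi)\cos(\xi x)\,\mathrm d\xi$. At integers this equals $\PP_0(J_t=x)$. Four integrations by parts and \eqref{phi} give
\begin{equation}\label{third}
x^4|p_t'''(x)|\le\|(\xi^3\phi_t)^{(4)}\|_{L^1}\le C,
\end{equation}
uniformly in $t$. For fixed $t$, the lower derivatives are likewise $O(x^{-4})$, which justifies the termwise operations below.

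For real $\alpha\le u,k\le\beta$ with $w=\beta-\alpha\ge1$, define
\begin{align}
g(\alpha,\beta,u)&=\sum_{l\in\ZZ}\big(p_t(k-u+2lw)-p_t(k+u-2\alpha+2lw)\big)\label{images}\\
&=\frac2w\sum_{l\ge1}\phi_t\Big(\frac{\pi l}w\Big)\sin\frac{\pi l(u-\alpha)}w\,\sin\frac{\pi l(k-\alpha)}w.\label{sines}
\end{align}
The two expressions agree by Poisson summation. For integer arguments, the reflection principle identifies $g(\alpha,\beta,u)$ with $\PP_u(J_t=k,\ \alpha<J_s<\beta\text{ for all }s\le t)$. Hence for $u\in\{j,j+1\}$,
\[\mu^u_t(a,b,k)=g(a-1,b+1,u)-g(a,b+1,u)-g(a-1,b,u)+g(a,b,u).\]
The difference in the lemma is thus, up to sign, the integral of $\partial_\alpha\partial_\beta\partial_ug$ over the cube $[a-1,a]\times[b,b+1]\times[j,j+1]$. On this cube $w\ge b-a$. It remains to bound the integrand by $C\max\{t,w^2\}^{-2}$.

In \eqref{images}, the operator $\partial_\alpha\partial_\beta$ annihilates the first term for $l=0$, and the second term for $l\in\{0,-1\}$. In all other terms, the argument of $p_t$ has absolute value at least $|l|w$. So \eqref{third} gives
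\[|\partial_\alpha\partial_\beta\partial_ug|\le C\sum_{l\ne0}l^2(|l|w)^{-4}\le Cw^{-4}.\]
If $t\ge w^2$, we use \eqref{sines} instead. By \eqref{phi}, and since $u-\alpha$ and $k-\alpha$ lie in $[0,w]$, each differentiation of the $l$th term costs a factor of at most $Cl\sqrt t/w^2$. With $v=\sqrt t/w\ge1$, we get
\[|\partial_\alpha\partial_\beta\partial_ug|\le Cw^{-4}\sum_{l\ge1}(lv)^3e^{-cl^2v^2}\le Cw^{-4}v^{-4}=Ct^{-2}.\qedhere\]
\end{proof}

\begin{lemma}\label{stopped}
Let $r\ge1$ be an integer, and let $\sigma=\min\{s:w_s=r\}\wedge r^2$. The laws of
\[\mathcal R=\Big(\sigma,\ \min_{s\le\sigma}J_s,\ \max_{s\le\sigma}J_s,\ J_\sigma\Big)\]
under $\PP_j$ and $\PP_{j+1}$ are within $C/r$ in total variation.
\end{lemma}
\begin{proof}
We may assume that $r\ge2$. The possible values $(s,a,b,k)$ of $\mathcal R$ are of two types. Let $u\in\{j,j+1\}$ be the starting point.

If $b-a<r$, then $s=r^2$, and the value has probability $\mu^u_{r^2}(a,b,k)$. Call it \emph{regular} if $a\le j<b$.

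If $b-a=r$, then the last step enlarged the range. The value then determines the minimum, maximum and position $(a',b',k')$ at time $s-1$, with $b'-a'=r-1$ and $k'\in\{a',b'\}$. Its probability is $\frac14\mu^u_{s-1}(a',b',k')$. Call it \emph{regular} if $a'\le j<b'$.

There are at most $3r^3$ regular values. By Lemma \ref{range}, the two probabilities of each differ by at most $Cr^{-4}$.

If the walk from $j$ produces a value that is not regular, then it has not visited $j+1$ before time $\sigma$. So it either reaches $j-r+1$ before $j+1$, or needs at least $r^2$ steps to reach one of these two points. The first event has probability $1/r$. The second has probability at most $2/r$, since the mean exit time is $2(r-1)$. The walk from $j+1$ is treated symmetrically.
\end{proof}

\begin{proof}[Proof of Proposition \ref{local}]
The vertex $x$ is $r'$-flat for $r'=\lfloor\sqrt t\rfloor\le r$. Stop the walks from $x$ and $y$ as in Lemma \ref{stopped}, with $r'$ in place of $r$. Up to these times, both cross only lamps in $\{j-r',\dots,j+r'\}$. Their $S$-coordinates are therefore given by one and the same function of the position. Conditionally on $\mathcal R=(s,a,b,k)$, the lamps $a,\dots,b-1$ are independent and uniform, and all other lamps have their initial values.

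Couple the two copies of $\mathcal R$ so that they differ with probability at most $C/r'$. If they agree, then $a\le j<b$. So both walks have resampled lamp $j$, the only one at which $x$ and $y$ can differ. In this case we can choose the two stopped states to be equal, and continue the walks together until time $t$.

If the two copies differ, we continue the walks independently. By \eqref{flatdist}, the stopped states are within distance $6r'+1$. The conditional expectation of the distance at time $t$ is then at most $6r'+1+2K\sqrt t$. Hence $\PP(X\ne Y)\le C/\sqrt t$ and $\E\, d(X,Y)\le CK$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AF} D. Aldous and J. A. Fill. \emph{Reversible Markov Chains and Random Walks on Graphs}. Unfinished monograph, 2002.
\bibitem{ALW} N. Alon, A. Lubotzky and A. Wigderson. Semi-direct product in groups and zig-zag product in graphs: connections and applications. \emph{Proc. FOCS}, 2001.
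\bibitem{BCH} S. Bai, H. Cheng and B. Hua. Bounded-degree graphs with nonnegative Ollivier--Ricci curvature have polynomial volume growth. arXiv:2612.08697.
\bibitem{BDKY} I. Benjamini, H. Duminil-Copin, G. Kozma and A. Yadin. Minimal growth harmonic functions on lamplighter groups. arXiv:1607.00753.
\bibitem{BDK} M. Bordewich, M. Dyer and M. Karpinski. Stopping times, metrics and approximate counting. \emph{Proc. ICALP}, 2006.
\bibitem{BB} C. Brena and E. Bru\`e. Ollivier--Ricci curvature on groups of polynomial growth. arXiv:2608.14232.
\bibitem{BHM} C. Brena, T. Hutchcroft and F. M\"unch. Transitive graphs of non-negative Ollivier--Ricci curvature have polynomial growth. arXiv:2512.03968.
\bibitem{BZ} J. Brieussel and T. Zheng. Speed of random walks, isoperimetry and compression of finitely generated groups. \emph{Ann. of Math.} 193 (2021).
\bibitem{DLZ} Y. Ding, S. Liu and C. Zhou. A short proof of polynomial growth under nonnegative Ollivier--Ricci curvature. arXiv:2612.15157.
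\bibitem{Gou} A. Gournay. Entropy, isoperimetry and the total variation profile of random walks. arXiv:2610.16834.
\bibitem{HLW} S. Hoory, N. Linial and A. Wigderson. Expander graphs and their applications. \emph{Bull. Amer. Math. Soc.} 43 (2006).
\bibitem{JMR} J. Jost, F. M\"unch and C. Rose. Liouville property and non-negative Ollivier curvature on graphs. arXiv:1903.10796.
\bibitem{Led} M. Ledoux. A simple analytic proof of an inequality by P. Buser. \emph{Proc. Amer. Math. Soc.} 121 (1994).
\bibitem{MS} F. M\"unch and J. Salez. Mixing time and expansion of non-negatively curved Markov chains. arXiv:2206.08294.
\bibitem{Oll09} Y. Ollivier. Ricci curvature of Markov chains on metric spaces. \emph{J. Funct. Anal.} 256 (2009).
\bibitem{Oll10} Y. Ollivier. A survey of Ricci curvature for metric spaces and Markov chains. \emph{Adv. Stud. Pure Math.} 57 (2010).
\bibitem{Pau} D. Paulin. Mixing and concentration by Ricci curvature. \emph{J. Funct. Anal.} 270 (2016). arXiv:1404.2802.
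\bibitem{RVW} O. Reingold, S. Vadhan and A. Wigderson. Entropy waves, the zig-zag graph product, and new constant-degree expanders. \emph{Ann. of Math.} 155 (2002).
\bibitem{Sal} J. Salez. Sparse expanders have negative curvature. \emph{Geom. Funct. Anal.} 32 (2022).
\bibitem{TP} \emph{Transport problems and reduced $\ell^p$-cohomology in degree one}. Preprint, arXiv:2612.42940.
\end{thebibliography}

\end{document}
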